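# EXACT CONVERGENCE ORDERS OF THE NEWTON–POTRA SOLVER AT A SIMPLE KINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Potra solver is meant for nondifferentiable equations, but the known proofs of its R-order $1.839\ldots$ need differentiability at the solution. We study it in Banach spaces at a simple kink: the operator is $C^4$ apart from one absolute value, which vanishes at the solution, and the one-sided derivatives are invertible with determinant ratio $\kappa>1$. Divided differences are formed by the chain rule. For $\kappa<2$ the solver converges locally with R-order at least $2^{1/4}$, and neither constant can be increased. For any $\kappa>1$, under a nondegeneracy condition, iterates that converge transversally to the kink have R-order either at least $1.839\ldots$ or exactly $T_N^{1/(N+3)}$. Here $T_N=2,4,7,13,\ldots$ is a tribonacci number determined by the problem. All these orders occur in the plane, on open sets of initial approximations. For scalar equations we give an explicit test for $N$. For polynomial systems of arbitrary size with one absolute value, the existence of transversal iterates of reduced order is undecidable.

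**MSC 2020.** 65H10, 65J15, 49J52, 03D35.

**Keywords.** Nondifferentiable operator, divided difference, local convergence, exact order of convergence, undecidability.

## 1. INTRODUCTION

Let $F$ and $Q$ map an open subset of a real Banach space $E_1$ into a real Banach space $E_2$, with $F$ smooth and $Q$ continuous. We seek a solution $x_*$ of

$$H(x)\equiv F(x)+Q(x)=0.\tag{1}$$

Traub's three-point iteration [2] was carried over to Banach spaces by Potra [3]. Shakhno, Babjak and Yarmola [4] combined it with Newton's method:

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge0,\\ A_n&=F'(x_n)+Q(x_n,x_{n-1})+Q(x_{n-2},x_n)-Q(x_{n-2},x_{n-1}).\end{aligned}\tag{2}$$

Here $Q(x,y)$ is a first-order divided difference. Weak $\omega$-conditions were considered in [5]. Argyros, Shakhno, Shunkin and Yarmola [1] enlarged the region in which (2) has R-order $\tau=1.839\ldots$, where $\tau^3=\tau^2+\tau+1$.

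The hypotheses of [1] exclude a jump of the derivative at $x_*$. Yet Example 10 of that paper contains the term $|x+z-y|$ and has the solution $(-1,2,3)$, which lies exactly on the kink. What is the order of solver (2) at such a solution?

The closest earlier result we know concerns the scalar secant method. Potra, Qi and Sun [6] proved its three-step quadratic convergence at a strongly semismooth root whose one-sided derivatives are nonzero and of equal sign; see also [7]. This is a lower bound $2^{1/3}$ for the R-order. We take from [6] the idea of tracking the side on which each iterate lies. Methods that use a generalized Jacobian [8] or solve piecewise linear subproblems [9] are not subject to the effects studied here.

Solver (2) has an additional difficulty. Because of the minus sign, $A_n$ need not be close to any convex combination of the one-sided derivatives. We find the sharp condition for local convergence and then compute exact orders. They belong to the sequence

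$$2^{1/4},\quad 4^{1/5},\quad 7^{1/6},\quad 13^{1/7},\quad 24^{1/8},\ \ldots\ \longrightarrow\ \tau .$$

For the test system of [1], with the divided difference defined below, the order is $4^{1/5}=1.319\ldots$ on an open set of initial approximations.

Section 2 treats local convergence and Section 3 the exact orders. Examples are given in Section 4, undecidability is proved in Section 5, and Section 6 concludes.

## 2. LOCAL CONVERGENCE OF SOLVER (2) AT A KINK

**Definition 1.** A solution $x_*$ is a *simple kink* if, near $x_*$,

$$Q(x)=G(x)+\min\{g(x),0\}\,v,\tag{3}$$

where $v\in E_2$, the maps $F,G$ and the real function $g$ are $C^4$, $g(x_*)=0$, the operator $M=(F+G)'(x_*)$ is invertible, and

$$\kappa:=1+\ell p>1,\qquad \ell=g'(x_*),\quad p=M^{-1}v .$$

Since $|g|=g-2\min\{g,0\}$, form (3) covers one absolute value. In $\mathbb R^d$, $\kappa$ is the ratio of the determinants of the one-sided derivatives $M+v\ell$ and $M$. Replacing $(G,g)$ by $(G+gv,-g)$ turns $\kappa$ into $1/\kappa$, so the case $0<\kappa<1$ is included. We put $\delta=\kappa-1$.

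**Definition 2.** For a smooth map $S$ let $S(x,y)=\int_0^1S'(y+r(x-y))\,dr$. For real $s,t$ let $\theta(s,t)$ be the measure of $\{r\in[0,1]:t+r(s-t)<0\}$. We always use the divided difference

$$Q(x,y)=G(x,y)+\theta(g(x),g(y))\,v\,g(x,y).\tag{4}$$

For scalar equations (4) is the usual difference quotient. For affine $g$ it is the mean of $Q'$ over any segment not contained in the kink.

A *run* is an infinite sequence generated by (2), and it is *convergent* if it tends to $x_*$. Its *R-order* is $\liminf|\ln\|x_n-x_*\||^{1/n}$, and this order is *exact* if the limit exists.

Translations and multiplication of (1) by $M^{-1}$ do not affect the solver. In proofs we therefore take $x_*=0$, $M=I$ and $v=p$. Write

$$e_n=\|x_n-x_*\|,\qquad m_n=\max\{e_n,e_{n-1},e_{n-2}\},\qquad t_n=g(x_n),$$

$$w(x;y,z)=\theta(x,y)+\theta(x,z)-\theta(y,z),\qquad w_n=w(t_n;t_{n-1},t_{n-2}).$$

The weight $w$ lies in $[-1,2]$ and is symmetric in $y,z$. Since $\theta$ is symmetric and nonincreasing in each argument,

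$$w\ge\theta(x,y)\ \text{ if }x\le y,\qquad w\le\theta(x,y)\ \text{ if }x\ge y.\tag{5}$$

Also $\theta(-a,s)=a/(a+s)$ for $a>0$, $s\ge0$. Hence, for $a,b>0$ and $s\ge0$,

$$w(s;-a,-b)=1-w(-s;a,b)=\frac{ab-s^2}{(a+s)(b+s)}.\tag{6}$$

**Lemma 3.** *The number $w=w(x;y,z)$ has the following properties.*

(a) *$w\ge0$ if $x\le0$, and $w\le1$ if $x\ge0$.*

(b) *$w\in[0,1]$ if $|x|<\min\{|y|,|z|\}$.*

(c) *$\operatorname{dist}(w,[0,1])\le|x|/|z|$ if $z\ne0$, and likewise with $y$ in place of $z$.*

*Proof.* Part (a) follows from (5), except when $y<x\le0$ or $y>x\ge0$. In those cases $\theta(x,y)$ equals $1$ or $0$ respectively, and the claim is immediate.

In (b), if $yz<0$, then $x$ lies between $y$ and $z$ and we apply (5) twice. If all three numbers have the same sign, then $w\in\{0,1\}$. Otherwise use (6).

In (c) we may assume $0<|x|<|z|$. If $xz>0$, then (a) and (5), with $z$ in place of $y$, give $w\in[0,1]$. If $x>0>z$, then $1\ge w\ge\theta(x,z)-1\ge-|x|/|z|$. If $x<0<z$, then $0\le w\le1+\theta(x,z)\le1+|x|/|z|$. □

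**Lemma 4.** *Let $x_*$ be a simple kink and $0<\mu<1$. There are $K,c\ge1$ and $r_0>0$ with the following properties. If $m_n\le r_0$ and $1+\delta w_n\ge\mu$, then $A_n$ is invertible, $e_{n+1}\le ce_n$, and*

$$x_{n+1}=\sigma_np+O(m_ne_n),\quad t_{n+1}=\delta\sigma_n+O(m_ne_n),\quad \sigma_n=\frac{w_nt_n-\min\{t_n,0\}}{1+\delta w_n}.\tag{7}$$

*Call the index $n+1$ slow if $e_{n+1}>Km_ne_n$. In that case:*

(a) *$e_{n+1}\le c|\sigma_n|$, $e_{n+1}\le c|t_{n+1}|$ and $0<|t_{n+1}|\le c|t_n|$;*

(b) *$t_n,t_{n-1},t_{n-2}$ are neither all positive nor all negative;*

(c) *if $w_n\in[0,1]$, then $t_{n+1}>0$;*

(d) *if $t_{n+1}>0$, then $w_{n+1}\in[0,1]$.*

*Proof.* We have $A_n=I+w_np\ell+O(m_n)$ and

$$(I+w_np\ell)^{-1}=I-\frac{w_n}{1+\delta w_n}\,p\ell .$$

So $A_n^{-1}$ exists and is uniformly bounded for small $r_0$. Moreover, $H(x_n)=x_n+\min\{t_n,0\}p+O(e_n^2)$ and $\ell x_n=t_n+O(e_n^2)$. Substitution in $x_{n+1}=A_n^{-1}(A_nx_n-H(x_n))$ gives (7) and $e_{n+1}=O(e_n)$.

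If $K$ is large and $n+1$ is slow, the remainders in (7) are a small fraction of $|\sigma_n|\neq0$. We fix $K$ so that

$$e_{n+1}\le2\|p\||\sigma_n|,\qquad \delta/2\le t_{n+1}/\sigma_n\le\kappa .$$

This proves (a). Three equal signs give $\sigma_n=0$, which proves (b). If $w_n\in[0,1]$, then $\sigma_n\ge0$, which proves (c).

In (d) we have $\sigma_n>0$. By Lemma 3(a) this forces $w_n\in[0,1]$, so $1+\delta w_n\ge\kappa w_n$. By the same lemma, only $w_{n+1}\ge0$ has to be shown.

If $t_n>0$, then $t_{n+1}\le\kappa\sigma_n\le t_n$, and (5) applies. If $t_n=-a<0$, then $t_{n+1}w_n\le a(1-w_n)$, that is,

$$w_n\le\frac a{a+t_{n+1}}=\theta(t_{n+1},t_n).\tag{8}$$

When $t_{n-1}\ge t_n$, (5) gives $\theta(t_n,t_{n-1})\le w_n$, and $w_{n+1}\ge0$ follows from (8). Otherwise $t_{n-1}=-b$ with $b>a$. Since $\sigma_n>0$ requires $w_n<1$, we have $z=t_{n-2}>0$, and

$$1-w_n=\frac{z(b-a)}{(a+z)(b+z)}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

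Thus $w_n\ge a/(a+\sqrt{ab})$. Now (8) gives $t_{n+1}\le\sqrt{ab}$, and (6) gives $w_{n+1}\ge0$. □

As long as Lemma 4 applies, we obtain three rules.

**(R1)** *If $w_n\in[0,1]$, the indices $n+1,\ldots,n+4$ are not all slow.* Otherwise (c) and (d) make $t_{n+1},t_{n+2},t_{n+3}$ positive, contrary to (b).

**(R2)** *The indices $n+1,\ldots,n+6$ are never all slow.* Otherwise one of $t_{n+1},t_{n+2},t_{n+3}$ is positive by (a) and (b). The next two terms are then positive by (c) and (d), contrary to (b).

**(R3)** *If $\mu=1/2$, $t_n\neq0$ and $m_ne_n/|t_n|$ is small enough, then $1+\delta w_{n+1}\ge1/2$.* Indeed, $w_{n+1}\ge0$ if $t_{n+1}\le0$ or $n+1$ is slow. Otherwise $|t_{n+1}|=O(m_ne_n)$, and Lemma 3(c) applies.

**Theorem 5.** *Let $x_*$ be a simple kink.*

(i) *Suppose that $\kappa<2$, or that $E_1=\mathbb R$ and $w_0\ge0$. There is a constant $L$ such that, for all sufficiently small $m_0$, solver (2) is well defined and*

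$$\|x_n-x_*\|\le(Lm_0)^{2^{n/4}/8},\qquad n\ge0.$$

(ii) *If $\kappa>2$, every neighbourhood of $x_*$ contains distinct points $x_{-2},x_{-1},x_0$ for which $A_0$ is singular.*

*Proof.* (i) If $\kappa<2$, Lemma 4 applies at every step with $\mu=2-\kappa$. In the scalar case $|t_n|\asymp e_n$, so by (R3) it applies with $\mu=1/2$. In both cases $m_n$ must stay small, which the following induction ensures. If some $e_n$ vanishes with $n\ge0$, so do all later ones.

Put $L=Kc^{10}$, $r=Lm_0$ and $\Lambda_{-2}=\Lambda_{-1}=\Lambda_0=1$. Call an index $n+1\ge1$ *marked* if

$$e_{n+1}\le c^{-5}r^{\Lambda_{n-2}}e_n .$$

Set $\Lambda_{n+1}=\Lambda_n+\Lambda_{n-2}$ if it is marked, and $\Lambda_{n+1}=\Lambda_n$ otherwise. We claim that

$$e_n\le c^jr^{\Lambda_n}/L,\qquad j\le5,\tag{9}$$

where $j$ counts the consecutive unmarked positive indices ending at $n$. If (9) holds up to $n$, then $Km_n\le c^{-5}r^{\Lambda_{n-2}}$. So unmarked indices are slow, and (R2) keeps $j\le5$. The definition of marking and $e_{n+1}\le ce_n$ complete the induction.

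Next let $k\ge3$ be marked, with $k-1$ and $k-2$ not both marked. We show that one of $k+1,\ldots,k+4$ is marked. Assume that $k+1$ is unmarked. By (R1) it suffices to prove $w_k\in[0,1]$.

If $k-1$ is unmarked, Lemma 4(a) gives $|t_k|=O(r|t_{k-1}|)$ and $0<|t_{k-1}|\le c|t_{k-2}|$. So Lemma 3(b) applies.

Otherwise $k-1$ is marked and $k-2$ is unmarked. Then $\Lambda_{k-2}=\Lambda_{k-3}$ and

$$|t_k|=O\big(r^{\Lambda_{k-3}+\Lambda_{k-4}}e_{k-2}\big)=O\big(r^{\Lambda_{k-2}+1}|t_{k-2}|\big).$$

If $w_k\notin[0,1]$, Lemma 3(a),(c) give $|\sigma_k|=O(r^{\Lambda_{k-2}+1}e_k)$. By Lemma 4(a), the index $k+1$ would then be marked for small $r$, a contradiction.

Finally, put $\rho=2^{1/4}$ and $a_n=8\Lambda_n$. We prove by induction that

- $a_n\ge\rho^n$ for all $n$;
- $a_n\ge\rho^{n+3}$ if $n$ is marked;
- $a_n\ge\rho^{n+5}$ if $n-2,n-1,n$ are all marked.

This is clear for $n\le7$, since $8=\rho^{12}$. Let $n\ge8$.

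If $n$ is unmarked, then $a_n=a_k$ for the last marked index $k\ge n-5$. By what was just shown, either $k\ge n-3$, or $k-2,k-1,k$ are all marked. In both cases $a_n\ge\rho^n$.

Let $n$ be marked. If $n-1$ and $n-2$ are unmarked, then $a_n=2a_{n-1}\ge\rho^{n+3}$. Otherwise $a_n\ge\rho^{n+1}+\rho^{n-3}\ge2\rho^{n-1}=\rho^{n+3}$.

If $n-2,n-1,n$ are marked, then $a_n=a_{n-2}+(a_{n-3}+a_{n-4})$. The bracket equals $2a_{n-3}$ if $n-3$ is unmarked, and is at least $\rho^n+\rho^{n-4}$ otherwise. Either way it is at least $\rho^{n+1}$, so $a_n\ge2\rho^{n+1}=\rho^{n+5}$.

Together with (9), this proves (i).

(ii) Take $x_0=\varepsilon p$, $x_{-1}=-\varepsilon sp$ and $x_{-2}=-2\varepsilon sp$. Then $A_0=S+p\varphi$, where $S=I+O(\varepsilon)$ and $\varphi=w_0\ell+O(\varepsilon)$ depend continuously on $s$. By (6), uniformly on compact intervals of $s>0$,

$$1+\varphi S^{-1}p\longrightarrow1+\delta\,\frac{2s^2-1}{(1+s)(1+2s)}\qquad(\varepsilon\downarrow0).$$

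Since $\delta>1$, the limit is negative for small $s$ and positive at $s=1$. For small $\varepsilon$ the left side therefore vanishes at some $s$, and there $A_0S^{-1}p=0$. □

**Remark 6.** The condition $w_0\ge0$ holds whenever the initial points lie strictly on one side of the kink. The exponent $2^{1/4}$ is attained in Example 12.

## 3. EXACT CONVERGENCE ORDER OF SOLVER (2)

From now on $\kappa>1$ is arbitrary. Put

$$B=\tfrac12M^{-1}(F+G)''(x_*),\qquad C=-\tfrac16M^{-1}G'''(x_*),\qquad\lambda=1+\kappa^2/\delta^2,$$

and define vectors $u_j$ by

$$\begin{gathered}u_0=p,\qquad u_1=B(u_0,u_0),\qquad u_2=B(u_1,u_1)+\lambda C(u_1,u_0,u_0),\\ u_{j+1}=C(u_j,u_{j-1},u_{j-2})\qquad(j\ge2).\end{gathered}\tag{10}$$

Let $T_0=1$, $T_1=2$, $T_2=4$, $T_{j+1}=T_j+T_{j-1}+T_{j-2}$, and

$$\rho_N=T_N^{1/(N+3)}.$$

Since $\tau^j\le T_j\le\tau^{j+1}$, we have $\rho_N<\tau$ and $\rho_N\to\tau$.

**Definition 7.** The *return index* $N$ is the least $j\ge1$ with $\ell u_j\le0$, and $N=\infty$ if there is none. The kink is *nondegenerate* if $N=\infty$ or $\ell u_N<0$. A convergent run is *transversal* if $e_n\ne0$ for large $n$ and $\liminf|t_n|/e_n>0$. An index $n$ is an *$\eta$-crossing* if

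$$m_n\le\eta,\qquad0<-t_n\le\eta\min\{t_{n-1},t_{n-2}\},\qquad m_ne_n\le\eta|t_n|.$$

We first describe a step away from the kink. Since $\int_0^1r(1-r)\,dr=1/6$, for points of norm at most $m$ we have

$$G(x,y)+G(z,x)-G(z,y)=G'(x)+(C+O(m))(x-y,x-z,\cdot).$$

Hence, if $t_n,t_{n-1},t_{n-2}>0$ and $m_n$ is small, Taylor's formula gives

$$x_{n+1}=B(x_n,x_n)+C(x_n,x_{n-1},x_{n-2})+O\big(m_ne_n(e_n+e_{n-1}e_{n-2})\big).\tag{11}$$

The same formula holds for three negative values, with the $B$ and $C$ of the other branch.

**Lemma 8.** *Let $x_*$ be a simple kink and fix an integer $1\le J\le N$. Let $n$ be an $\eta$-crossing, $a=|t_n|$ and $\varepsilon=\delta a/(\lambda(\kappa+\delta))$. For small $\eta$ the next $J+3$ steps are well defined, and uniformly as $\eta\to0$,*

$$\begin{gathered}x_{n+1}=a(p+o(1)),\qquad x_{n+2}=\lambda\varepsilon(p+o(1)),\\ x_{n+3+j}=\varepsilon^{T_j}(u_j+o(1))\qquad(0\le j\le J).\end{gathered}$$

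*Proof.* We apply (7) three times. Each remainder is $o(a)$.

First, $0\le w_n\le2\eta$, so $\sigma_n\sim a$ and $t_{n+1}\sim\delta a$. Second,

$$w_{n+1}=\theta(t_{n+1},t_n)-\theta(t_n,t_{n-1})\to\frac1\kappa,\qquad\sigma_{n+1}\sim\frac{\delta a}{\kappa+\delta}=\lambda\varepsilon .$$

Third,

$$w_{n+2}=\theta(t_{n+2},t_n)-\theta(t_{n+1},t_n)\to\frac{\kappa+\delta}{\kappa^2}-\frac1\kappa=\frac\delta{\kappa^2},$$

so $\sigma_{n+2}\sim\sigma_{n+1}\delta^2/(\kappa^2+\delta^2)\sim\varepsilon$.

The last three iterates now lie on the positive side. Two applications of (11), the second only if $J\ge2$, give the formulas for $j=1,2$. For $2\le j<J$ the last three iterates are still on that side, because $\ell u_i>0$ for $i<N$. Since $2T_j>T_{j+1}$, the term $B(x_{n+3+j},x_{n+3+j})$ is negligible, and (11) yields the recurrence (10). □

**Theorem 9.** *Let $x_*$ be a nondegenerate simple kink.*

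(i) *Let $N<\infty$ and let $\eta$ be small enough. After an $\eta$-crossing the solver is well defined and converges transversally with exact R-order $\rho_N$. The signs of $t_n$ repeat the pattern of one minus followed by $N+2$ pluses. In every neighbourhood of $x_*$ this happens for a nonempty open set of initial triples.*

(ii) *A convergent transversal run has exact R-order $\rho_N$ if $N<\infty$ and $t_n$ changes sign infinitely often. Every other convergent transversal run has R-order at least $\tau$.*

*In particular, a convergent transversal run of R-order less than $\tau$ exists if and only if $N<\infty$.*

*Proof.* (i) Apply Lemma 8 with $J=N$. Since $\ell u_N<0$, the index $n+N+3$ is an $O(\varepsilon)$-crossing. Since $\varepsilon=O(\eta^2)$, it is an $\eta/2$-crossing.

By induction, $n_k=n+k(N+3)$ is a $2^{-k}\eta$-crossing, and $|t_{n_{k+1}}|/|t_{n_k}|^{T_N}$ has a finite positive limit. Lemma 8 then gives $|\ln e_i|\asymp T_N^k$ for $n_k<i\le n_{k+1}$ and large $k$. This is the asserted order. The run is transversal because $\ell u_j\ne0$ for $0\le j\le N$.

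For small $s>0$, the triple $(x_{-2},x_{-1},x_0)=(2sp,sp,-s^2p)$ satisfies the crossing inequalities strictly. So do all nearby triples.

(ii) All indices below are taken large. Put $L_n=-\ln(c_1e_n)$ with a sufficiently large constant $c_1$. Whenever $t_n,t_{n-1},t_{n-2}$ have the same sign, (11) gives

$$L_{n+1}\ge\min\{2L_n,\ L_n+L_{n-1}+L_{n-2}\}.\tag{12}$$

If the sign is eventually constant, the R-order is therefore at least $\tau$.

Suppose that the sign changes infinitely often. At an index with $t_n<0$ we have $w_n\ge0$. By transversality and (R3), Lemma 4 applies with $\mu=1/2$ from there on. Thus $t_n=O(t_{n-1})$ in general, and $t_n=o(t_{n-1})$ along indices that are not slow.

It follows that $t_n>0$ implies $w_n\in[0,1]$: use Lemma 4(d) if $n$ is slow, and Lemma 3(b) otherwise. Call $n$ a *descent* if $t_{n-1}>0>t_n$. By Lemma 4(c), a descent is not slow. So along descents $t_n=o(t_{n-1})$ and $t_n=o(t_{n-2})$. There are two cases.

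- If $t_{n-2}>0$, the descent is an $\eta$-crossing with $\eta\to0$. Lemma 8 gives $t_{n+1},t_{n+2}>0$.
- If $t_{n-2}<0$, then $1-w_n=\theta(t_{n-1},t_{n-2})-o(1)$ has a positive lower bound. By (7), $t_{n+1}>0$ and $t_{n+1}\asymp|t_n|$. Then $w_{n+1}=\theta(t_{n+1},t_n)-o(1)$ also has a positive lower bound, so $t_{n+2}>0$.

In either case the next descent has two positive predecessors. Hence all late descents are $\eta$-crossings with $\eta\to0$. If $N<\infty$, part (i) finishes the proof.

If $N=\infty$, Lemma 8 holds for every $J$, so the gaps between consecutive descents $n<n'$ tend to infinity. We have $L_{n+1},L_{n+2},L_{n+3}\ge L_n/2$, and $t_{n+1},\ldots,t_{n'-1}$ are positive. By (12),

$$L_k\ge\frac{\tau^{k-n}}{2\tau^3}\,L_n,\qquad n<k\le n'.$$

Only $o(k)$ descents precede the index $k$. Hence $\liminf L_k^{1/k}\ge\tau$. □

For a scalar equation, let $F$ be $C^4$ and let $Q$ consist of two $C^4$ branches meeting at $x_*$. If the one-sided derivatives of $H$ are different, nonzero and of equal sign, then $x_*$ is a simple kink: take for $gv$ the difference of the branches. Orient the axis so that $\kappa=H'(x_*-)/H'(x_*+)>1$, and put

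$$b=\frac{H''(x_*+)}{2H'(x_*+)},\qquad q_\pm=\frac{Q'''(x_*\pm)}{6H'(x_*\pm)}.$$

**Corollary 10.** *In this scalar setting, a convergent run that never hits $x_*$ and changes side infinitely often has the following R-order.*

| Condition | $N$ | R-order |
|---|---|---|
| $b<0$ | $1$ | exactly $2^{1/4}=1.189\ldots$ |
| $b>0,\ q_+>b^2/\lambda$ | $2$ | exactly $4^{1/5}=1.319\ldots$ |
| $b>0,\ 0<q_+<b^2/\lambda$ | $3$ | exactly $7^{1/6}=1.383\ldots$ |
| $b>0,\ q_+<0$ | $\infty$ | at least $\tau$ |

*If $q_+>0$ and $q_->0$, every convergent run that never hits $x_*$ changes side infinitely often.*

*Proof.* Such runs are automatically transversal. Here $\ell,p>0$, and (10) reads

$$u_1=bp^2,\qquad u_2=b(b^2-\lambda q_+)p^4,\qquad u_{j+1}=-q_+u_ju_{j-1}u_{j-2}.$$

Theorem 9 gives the table. If a run stayed on one side, (11) would give $e_n=o(e_{n-1}e_{n-2})$, and then $x_{n+1}\sim-q_\pm x_nx_{n-1}x_{n-2}$. For $q_\pm>0$ this forces a change of side. □

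## 4. EXAMPLES

**Example 11.** Example 10 of [1] is the system

$$\begin{cases}z^2(1-y)-xy+|y-z^2|=0,\\ z^2(x^3-x)-y^2+|3y^2-z^2+1|=0,\\ 6xy^3+y^2z^2-xy^2z+|x+z-y|=0.\end{cases}$$

Let $Q$ consist of the absolute values. Near $x_*=(-1,2,3)$ it has the form (3) with $g=y-x-z$, $v=(0,0,-2)^T$ and a quadratic $G$. Thus $C=0$. We find

$$M=\begin{pmatrix}-2&-9&0\\18&8&-6\\35&-23&27\end{pmatrix},\quad p=-\frac{(27,-6,73)^T}{1527},\quad \ell M^{-1}=\frac{(-20,16,-53)}{1527}.$$

Hence $\kappa=1633/1527<2$, and Theorem 5(i) gives local convergence.

For $u=(a,b,c)^T$ we have $B(u,u)=M^{-1}q(u)$, where

$$q(u)=\begin{pmatrix}-ab-6bc\\-27a^2+12ac+2b^2-c^2\\60ab-4ac-24b^2+28bc+4c^2\end{pmatrix}.$$

Since $q(27,-6,73)=(2790,-1288,-9416)^T$, the vector $u_1$ is a positive multiple of $-(50319,146608,237169)^T$. So $\ell u_1>0$.

Scale $u_1$ so that its last coordinate is $-1$. Then $q(u_1)=(-3.84,\,1.09,\,19.16)^T$, with an error below $0.01$ in each entry. Its product with $(-20,16,-53)$ is less than $-900$, so $\ell u_2<0$.

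Thus $N=2$. With the divided difference (4), the solver has exact order $4^{1/5}$ on an open set of initial triples in every neighbourhood of this solution.

**Example 12.** Let

$$H(x)=x+bx^2+\tfrac12\min\{x,0\},\qquad Q(x)=qx^3+\tfrac12\min\{x,0\},\qquad F=H-Q.$$

Here $\kappa=3/2$ and $\lambda=10$. By Theorem 5 and Corollary 10, every run that starts near $0$ and never hits it has the following order.

| $(b,q)$ | $(-1,1)$ | $(1,1)$ | $(1,1/20)$ | $(1,-1)$ |
|---|---|---|---|---|
| R-order | $2^{1/4}$ | $4^{1/5}$ | $7^{1/6}$ | at least $\tau$ |

In the first column the solver is slower than the secant method, whose R-order is at least $2^{1/3}$ by [6]. The other three columns concern the same equation. At a kink, the order therefore depends on how the smooth terms are shared between $F$ and $Q$.

**Example 13.** Given symmetric bilinear and trilinear maps $B,C$, and $\ell,p$ with $\ell p=1/2$, the operators

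$$F(x)=x+B(x,x),\qquad Q(x)=-C(x,x,x)+\min\{\ell x,0\}\,p\tag{13}$$

have a simple kink at $0$ with these data, $\kappa=3/2$ and $\lambda=10$.

In $\mathbb R^2$ put $u_j=(1,2^j)$, $p=u_0$ and

$$C(x,y,z)=\big(x_1y_1z_1,\ \tfrac87(x_2y_1z_1+x_1y_2z_1+x_1y_1z_2)\big).$$

Then $C(u_j,u_{j-1},u_{j-2})=u_{j+1}$. Since $u_0,u_1$ are independent, $B$ can be chosen to satisfy the first line of (10). For any $N\ge1$, let $\ell$ be the positive multiple of $3\cdot2^{N-2}x_1-x_2$ with $\ell p=1/2$. The kink is nondegenerate with return index $N$. So every order $\rho_N$ occurs in the plane.

## 5. UNDECIDABILITY OF THE LOSS OF ORDER

Corollary 10 decides the loss of order by finitely many inequalities. No such test covers all systems. We use a theorem of Moosbrugger [10]:

*There is no algorithm which, given a polynomial map $P$ with integer coefficients and an integer initial point, decides whether the first coordinate of the orbit ever exceeds the second.*

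**Theorem 14.** *There is no algorithm which, given $d$ and a system (13) in $\mathbb R^d$ with rational coefficients, decides whether solver (2) has a transversal run converging to $0$ with R-order less than $\tau$. This remains true for nondegenerate kinks.*

*Proof.* Given $P$ and an initial point, add auxiliary integer registers and an output register with initial value $1$. Write a straight-line program that first sets the output to

$$2(\text{second coordinate}-\text{first coordinate})+1$$

and then replaces the point by its image under $P$. Each instruction is an affine map of the registers or stores a product of two registers. Precede every instruction by an identity instruction. Pad the program with identities so that its length $m$ is at least $4$.

Repeat the program forever, and let $y^{(j)}\in\mathbb Z^s$ be the registers after $j$ instructions. Before a multiplication we have $y^{(j)}=y^{(j-1)}$, so one factor can be read from each vector. Hence

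$$y^{(j+1)}=\Phi_{j\bmod m}\big(y^{(j)},y^{(j-1)}\big),\qquad j\ge1,$$

where each $\Phi_i$ is affine in each argument.

Let $\mathbb R^d=\bigoplus_{i\in\mathbb Z/m\mathbb Z}X_i$ with $X_i=\mathbb R\times\mathbb R^s$. On $X_i\times X_{i-1}\times X_{i-2}$ let $C$ be the trilinear map into $X_{i+1}$ with

$$C\big((1,y),(1,y'),(1,y'')\big)=\big(1,\Phi_i(y,y')\big).$$

Extend it by symmetry, and by zero on all other triples of blocks. This is consistent because, for $m\ge4$, the set $\{i,i-1,i-2\}$ determines $i$.

Put $u_j=(1,y^{(j)})\in X_{j\bmod m}$ and $p=u_0$. Let $B(x,x)=\xi_0^2u_1+\xi_1^2u_2$, where $\xi_i$ is the first coordinate of $x$ in $X_i$. Since $C(u_1,u_0,u_0)=0$, these vectors satisfy (10). Let $\ell$ be half the sum of the output registers of all blocks, so that $\ell p=1/2$.

The number $2\ell u_j$ is the current output. It is odd, so the kink is nondegenerate. It is negative for some $j$ exactly when the first coordinate of the orbit exceeds the second at some time. By Theorem 9, this happens exactly when a convergent transversal run of R-order less than $\tau$ exists. The construction is effective, and [10] completes the proof. □

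## 6. CONCLUSIONS

At a simple kink with $\kappa<2$, solver (2) with the divided difference (4) converges from all nearby initial triples with R-order at least $2^{1/4}$. Both constants are sharp.

At a nondegenerate simple kink, a transversal run can lose the order $1.839\ldots$ in only one way. It enters a cycle in which three steps change the error by constant factors and the next $N$ steps raise it to the power $T_N$. This happens for a test system of [1]. In general, no algorithm can decide whether it happens.

Nontransversal runs in dimension at least two are covered here only by the bound of Theorem 5. Solutions at which several absolute values vanish, and coordinatewise divided differences, are not treated.
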